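# When Recurrent Time Series Classification Must Be Bayesian

Claude

*Autonomous unpublished manuscript*

## Abstract

A recurrent time series classifier keeps one positive credit for each predictor, normalized to sum to one, and updates the credits by a fixed continuous map driven by the current prediction scores. We impose two qualitative conditions on its long-run response to periodic inputs: a dominated predictor loses all credit, and a tie among all predictors is broken when the scores of some, but not all, are raised. We prove that if the map also treats the predictors symmetrically, or else moves credit toward higher scores at a single state, then it is Bayes' rule for some likelihood, up to a change of coordinates. No likelihood, additive criterion, order independence, invertibility or smoothness is assumed. Consequently no such classifier can be built from adders and multipliers. We also determine all symmetric classifiers of this form that eventually choose a predictor of best mean score on every stationary ergodic source: at every time step they rank the predictors exactly as a Bayesian classifier does. Examples show that the impossibility result needs both dependent inputs and exact normalization.

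## 1 Introduction

Suppose that a time series is observed and that $K$ predictors are available, one for each source that may have produced it. At time $t$ predictor $k$ earns a score $g_t^k$, which is high when its error is small. A recurrent decision module combines the scores with its previous *credits* $q_{t-1}^1,\dots,q_{t-1}^K$ to form new credits, and the series is assigned to the source of highest credit. Bayes' rule is one such module. Petridis and Kehagias (1996) proposed another, Incremental Credit Assignment (ICRA), which needs only adders and multipliers. They argued that the Bayesian interpretation can be discarded without losing convergence to the best predictor. Their analysis assumes white prediction errors, whereas the errors of imperfect time series predictors are usually dependent. We ask which decision modules work for dependent errors, and whether any of them really differs from Bayes' rule.

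We consider continuous, time-invariant modules whose state is the normalized vector of positive credits, and which must handle arbitrary patterns of scores. The main result, Theorem 5, makes two demands on periodic inputs: dominated predictors are eliminated, and ties are broken by improvements. A module that meets them, and is either symmetric or moves credit toward higher scores at one state, is Bayes' rule in other coordinates. The demands involve only comparisons of scores; the additive log-likelihood is constructed in the proof.

From this we identify the monotone, shift-invariant measures of prediction quality by which a symmetric module can select (Corollary 6). We also show that no module satisfying the hypotheses is polynomial in the credits (Corollary 8). For the mean score criterion of Petridis and Kehagias we obtain a complete classification of symmetric modules, assuming only that their decisions are eventually correct (Theorem 7). Under additional assumptions, Theorems 9 and 10 treat approximately correct modules and modules with shared hidden neurons.

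Bayes' rule has been characterized many times. One line of work, going back to (Cox, 1946), solves functional equations that express the coherence of combining evidence; recent examples are (Bissiri, Holmes & Walker, 2016; Vassend, 2019). In (Gilboa & Schmeidler, 2003) additive likelihoods are derived from an axiom on merging unordered data sets. The closest results to ours are (Cripps, 2018) and (Chauvin, 2021), whose conclusion is also Bayes' rule after a relabeling of beliefs. Cripps assumes that the update does not depend on how the data are divided, and Chauvin assumes that updates are injective and commute. Similarly, (Lee & Toner, 2026) show that order invariance forces an exponential family on a natural gradient learner.

All these works postulate the algebra of updating. For time series, where order carries information, a designer has no evident reason to accept such postulates, and ICRA violates them. We derive the algebra from long-run performance. The opposite direction, that Bayes' rule concentrates on the best of several wrong models, is classical (Berk, 1966; Shalizi, 2009). It is also known that some non-Bayesian rules learn from independent data (Epstein, Noor & Sandroni, 2010). To our knowledge, the converse proved here is new.

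## 2 Bayesian Credit Assignment

Let $K\ge 2$. Scores lie in a bounded interval, which we take to be $[0,1]$. Superscripts denote classes. Credits belong to

$$\Delta=\Big\{q\in\mathbb R^K:\ q^k>0,\ \sum_k q^k=1\Big\},$$

whose center is $u=(1/K,\dots,1/K)$. Let $H$ be the space of vectors in $\mathbb R^K$ with zero sum, and $P$ the orthogonal projection onto $H$. The indicator vector of a set $A$ of classes is $\mathbf 1_A$, and $e_k=\mathbf 1_{\{k\}}$.

If $\phi^k(g)$ is the log-likelihood of the score vector $g$ under class $k$, Bayes' rule reads

$$p_t^k=\frac{p_{t-1}^k\exp\phi^k(g_t)}{\sum_j p_{t-1}^j\exp\phi^j(g_t)}.\tag{1}$$

A term common to all $\phi^k$ cancels, so we may take $\phi(g)\in H$. In the coordinates $x=P\log p$, eq.(1) becomes $x_t=x_{t-1}+\phi(g_t)$.

Accordingly, we call a recursion $q_t=F(q_{t-1},g_t)$ *Bayesian* if there are a continuous $\phi:[0,1]^K\to H$ and a homeomorphism $\Psi:H\to\Delta$ such that

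$$F(\Psi(x),g)=\Psi(x+\phi(g))\qquad\text{for all }x,g.\tag{2}$$

The credits are then a fixed invertible function of the posterior in (1). We call $\Psi$ *rank preserving* if it commutes with permutations of the classes and

$$\Psi^i(x)>\Psi^j(x)\iff x^i>x^j.\tag{3}$$

In that case the recursion and (1), both started at $u$, rank the classes identically at all times and on all inputs.

## 3 General Credit Assignment Schemes

A *scheme* is any continuous map $F:\Delta\times[0,1]^K\to\Delta$. For example, ICRA with gain $0<\gamma<1$ is

$$F^k(q,g)=q^k\Big[1+\gamma\Big(g^k-\sum_j q^jg^j\Big)\Big].\tag{4}$$

A score vector is also called a *letter*, and a finite sequence $w=g_1\cdots g_n$ is a *word*. We write $F_w(q)$ for the credit reached from $q$ after $w$, so that $F_{wv}=F_v\circ F_w$. We put $S(w)=g_1+\dots+g_n$.

A class *leads* at time $t$ if its credit is maximal. Along an infinite input, a class is *rejected* if it leads only finitely often, and *eliminated* if its credit tends to zero. Elimination implies rejection. A word is said to eliminate a class if its periodic repetition does so.

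A word is a *tie* if, from some initial credit, it eliminates no class. Class $i$ *dominates* class $j$ in $w$ if $g^i\ge g^j$ in every letter of $w$, with strict inequality in at least one. The assumptions of the main theorem are the following.

**A1 (Dominance).** If $i$ dominates $j$ in $w$, then $w$ eliminates $j$ from every initial credit.

**A2 (Tie breaking).** Let $w$ be a tie. Let $w'\ne w$ be obtained by raising some scores in $w$, while all scores of at least one class are left unchanged. Then $w'$ is not a tie.

**A3.** At least one of the following holds.

- $F$ is *symmetric*: $F(\sigma q,\sigma g)=\sigma F(q,g)$ for every permutation $\sigma$.
- $F$ is *expedient* at some $q_*\in\Delta$: $\sum_k\big(F^k(q_*,g)-q_*^k\big)g^k>0$ whenever the entries of $g$ are not all equal.

A2 resembles the positive responsiveness axiom of voting theory (May, 1952). The word "expedient" is borrowed from learning automata (Narendra & Thathachar, 1989).

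A1 and A2 hold whenever the credits converge to the best predictors, for any strictly monotone meaning of "best". Indeed, let $Q$ assign a real number to each finite sequence of scores, and let it be strictly increasing in every entry. Say that $F$ *selects by* $Q$ if every word eliminates, from every initial credit, each class whose score sequence does not maximize $Q$. Then A1 is immediate. In a tie all classes have the same value of $Q$, so after the change in A2 an unchanged class is no longer best. This gives A2.

## 4 Representation

We will use the Brouwer degree and invariance of domain (Deimling, 1985), together with the following facts about groups (Montgomery & Zippin, 1955; Lee, 2013).

- A topological group homeomorphic to $\mathbb R^n$ is a Lie group. This is part of the solution of Hilbert's fifth problem by Gleason, Montgomery and Zippin.
- A locally closed subgroup of a Lie group is a closed Lie subgroup.
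- An abelian Lie group homeomorphic to $\mathbb R^n$ is isomorphic to $(\mathbb R^n,+)$.
- A connected nonabelian Lie group of dimension two is isomorphic to the group of maps $t\mapsto at+b$, $a>0$.

We also use repeatedly that *if $F_w$ has a fixed point, then $w$ is a tie*, since the credits started there are periodic. Under A1, no class dominates another in such a word.

The first lemma shows that a symmetric scheme can be reset through its inputs.

**Lemma 1** *Let $F$ be symmetric. Suppose that, for every nonempty proper set $B$ of classes, the constant input $\mathbf 1_B$ rejects all classes outside $B$ from every initial credit. If $q$ is constant on a nonempty set $A$, then $F_v(q)=u$ for some word $v$ whose letters are constant on $A$.*

**Proof:** If $A$ contains all classes, take the empty word. Otherwise apply $n$ copies of the letter $s\mathbf 1_A+(1-s)\mathbf 1_{A^c}$, where $0\le s\le1$. By symmetry the credits remain constant on $A$. Let $h_n(s)$ be their common value minus the largest credit outside $A$. For large $n$ the hypothesis gives

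$$h_n(1)>0>h_n(0).\tag{5}$$

Hence $h_n(s)=0$ for some $s$. The credits are then constant on a set strictly containing $A$, and we repeat the argument with that set. •

Next define

$$\Sigma=\{s\in[0,1]^K:\ \min_k s^k=0\}.$$

The projection $P$ maps $\Sigma$ homeomorphically onto the convex body $\{x\in H:\max_k x^k-\min_k x^k\le1\}$. Thus $\Sigma$ is a ball of dimension $K-1$ with $0$ in its interior. A continuous map $\Sigma\to H$ with no zero on the boundary has a degree. The degree is unchanged by deformations that create no boundary zero, and a map of nonzero degree has a zero.

**Lemma 2** *Assume A1 and A3. For every $q\in\Delta$, the map $s\mapsto F(q,s)-q$ has nonzero degree on $\Sigma$ and vanishes exactly at $s=0$.*

**Proof:** In a letter $s\in\Sigma\setminus\{0\}$ some class dominates another, so $F(q,s)\ne q$. The degree is therefore defined. It does not depend on $q$, because $\Delta$ is connected. Once it is shown to be nonzero, the map must have a zero, and this can only be $s=0$.

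Suppose $F$ is expedient at $q_*$. Then $\langle F(q_*,s)-q_*,Ps\rangle>0$ for $s\neq0$, and the straight-line homotopy to $P$ shows that the degree is one.

Suppose $F$ is symmetric, and let $g^i>g^j$. If $F^i(u,g)=F^j(u,g)$, then Lemma 1, which applies by A1, gives a word $v$ with letters constant on $\{i,j\}$ and $F_{gv}(u)=u$. This is impossible, since $i$ dominates $j$ in $gv$. Hence $F^i(u,g)-F^j(u,g)$ has a constant sign $\epsilon=\pm1$ on the convex set $\{g^i>g^j\}$. By symmetry $\epsilon$ is the same for all pairs. For $s\ne0$,

$$\epsilon\,\langle F(u,s)-u,Ps\rangle=\frac{\epsilon}{K}\sum_{i<j}\big(F^i(u,s)-F^j(u,s)\big)(s^i-s^j)>0.$$

The map is thus homotopic to $\epsilon P$ and has degree $\pm1$. •

**Lemma 3** *Assume A1–A3. The maps $F_w$ form a group $G$, and $T\mapsto T(u)$ is a bijection from $G$ to $\Delta$. With the topology given by this bijection, $G$ is a topological group and $g\mapsto F_g$ is continuous. The identity has an open neighborhood $U=U^{-1}$ all of whose elements have the form $F_s$, $s\in\Sigma$.*

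**Proof:** By Lemma 2 the letter $0$ acts as the identity. Suppose $F_w(q_1)=q_1$ for some $q_1$. Then $w0$ is a tie. By A2, $F_{ws}$ has no fixed point when $s\in\Sigma\setminus\{0\}$. So the degree of

$$s\mapsto F_{ws}(q)-q\tag{6}$$

is defined and independent of $q$. At $q=q_1$ the map (6) is $F(q_1,s)-q_1$, which has nonzero degree. Hence (6) has a zero for every $q$, necessarily at $s=0$. We have shown that

$$F_w\text{ has a fixed point}\ \Longrightarrow\ F_w\text{ is the identity}.\tag{7}$$

If $p$ and $p'$ are close enough to a given $q$, the map $s\mapsto F(p,s)-p'$ has the same degree as $s\mapsto F(q,s)-q$. Therefore

$$F(p,s)=p'\quad\text{for some }s\in\Sigma.\tag{8}$$

Since $\Delta$ is connected, any credit can be taken to any other by a word. In particular, for each $w$ there is a $v$ with $F_v(F_w(u))=u$, and by (7) $F_v$ is a left inverse of $F_w$. A monoid in which every element has a left inverse is a group. This group acts transitively, and freely by (7), so $T\mapsto T(u)$ is a bijection. Continuity of $g\mapsto F_g$ is continuity of $F(u,\cdot)$.

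Let $T_n\to T$. By (8), for large $n$ we have $T_n=F_{s_n}T$ and $T=F_{s_n'}T_n$ with $s_n,s_n'\in\Sigma$. Every limit point of $s_n$ or $s_n'$ is a letter that fixes $T(u)$. By Lemma 2, both sequences tend to $0$. Thus, whenever $q_n\to q$,

$$T_n(q_n)=F(T(q_n),s_n)\to T(q),\qquad T_n^{-1}(u)=T^{-1}(F(u,s_n'))\to T^{-1}(u).$$

So multiplication and inversion are continuous. The existence of $U$ follows from (8) with $p=u$. •

It remains to show that the order of the observations is irrelevant.

**Lemma 4** *Under A1–A3, $G$ is isomorphic to $(H,+)$ as a topological group.*

**Proof:** $G$ is homeomorphic to $\Delta$, so it is a connected Lie group of dimension $K-1$. It suffices to prove that its Lie algebra $\mathfrak g$ is abelian. This is trivial for $K=2$, so let $K\ge3$.

For a nonempty set $A$ of classes, let $G_A$ consist of those $T$ for which both $T$ and $T^{-1}$ are represented by words with letters constant on $A$. This is a subgroup. For $s\in\Sigma$ with $F_s\in U$ we claim that

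$$F_s\in G_A\iff s\text{ is constant on }A.\tag{9}$$

If $F_s\in G_A$, then $sv$ acts as the identity for some $v$ with letters constant on $A$. No class dominates another in $sv$, so $s$ is constant on $A$. Conversely, let $s$ be constant on $A$ and write $F_s^{-1}=F_{s'}$. The same reasoning, applied to $ss'$, shows that $s'$ is constant on $A$. This proves (9).

By (9), $G_A\cap U$ is the intersection of $U$ with a compact set. So $G_A$ is a closed Lie subgroup. Denote its identity component by $G_A^0$ and its Lie algebra by $\mathfrak g_A$. Put $\mathfrak l_k=\mathfrak g_{\{k\}^c}$ and $X_k(\varepsilon)=F_{\varepsilon e_k}$.

Let $k\notin A$. By (9), for small $\varepsilon>0$ the element $X_k(\varepsilon)$ lies in $G^0_{\{k\}^c}$ but not in $G_{A\cup\{k\}}$. Hence $\mathfrak l_k$ is contained in $\mathfrak g_A$ but not in $\mathfrak g_{A\cup\{k\}}$. So adding a class to $A$ strictly lowers $\dim\mathfrak g_A$. For a singleton $A$ we have $G_A=G$, of dimension $K-1$, and exactly $K-1$ classes can be added. Each addition must therefore lower the dimension by exactly one. Consequently every $\mathfrak l_k$ is a line and

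$$\mathfrak g_A=\bigoplus_{k\notin A}\mathfrak l_k.\tag{10}$$

In particular these lines span $\mathfrak g$.

Suppose that $[\mathfrak l_k,\mathfrak l_l]\ne0$ for some $k\neq l$. By (10), $G^0_{\{k,l\}^c}$ is nonabelian of dimension two, so we identify it with the group of maps $t\mapsto at+b$. At least one of the two lines, say $\mathfrak l_k$, is not the Lie algebra of the translations. Then $X_k(\varepsilon)$ has slope $a\ne1$ for small $\varepsilon>0$.

Choose a translation $Y\in U$ other than the identity. Affine maps with the same slope $a\ne1$ are conjugate, so

$$X_k(\varepsilon)\,Y=T^{-1}X_k(\varepsilon)\,T$$

for some $T$ depending on $\varepsilon$. For small $\varepsilon$ this element lies in $U$, and its inverse is $F_{s_\varepsilon}$ for some $s_\varepsilon\in\Sigma$. Let $v$ and $v'$ be words representing $T$ and $T^{-1}$. Both of the words

$$v\ 0\ v'\ 0\qquad\text{and}\qquad v\ (\varepsilon e_k)\ v'\ s_\varepsilon$$

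act as the identity, so both are ties. The second is obtained from the first by raising scores. By A2 some score of every class must have been raised. Thus $s_\varepsilon^j>0$ for all $j\ne k$, and the definition of $\Sigma$ forces $s_\varepsilon^k=0$.

Letting $\varepsilon\to0$ along a subsequence gives $Y^{-1}=F_s$ with $s\in\Sigma$ and $s^k=0$. The same argument applied to $Y^{-1}$ gives $Y=F_{s'}$ with $s'\in\Sigma$ and $s'^k=0$. Now $00$ and $ss'$ are both ties, and class $k$ has the same scores in both. By A2, $s=s'=0$. So $Y$ is the identity, a contradiction. •

We now come to the main result.

**Theorem 5** *Every scheme satisfying A1, A2 and A3 is Bayesian. If the scheme is symmetric, then in (2) we can take $\Psi$ rank preserving and $\phi$ commuting with permutations.*

**Remarks:** First, the assumptions concern infinite repetitions of a word, while the conclusion describes every step of every input. Second, in the symmetric case the functions $\exp\phi^k$ have a common integral over $[0,1]^K$. After division by this constant they are probability densities, so (1) is a true posterior. Third, A2 cannot be omitted, as Example 1 will show.

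**Proof:** Let $\theta:H\to G$ be an isomorphism from Lemma 4. Put $\Psi(x)=\theta(x)(u)$ and $\phi(g)=\theta^{-1}(F_g)$. Then (2) holds.

Now let $F$ be symmetric, and regard $G$ as a vector space. A permutation $\sigma$ acts on it by $F_w\mapsto\sigma F_w\sigma^{-1}=F_{\sigma w}$. Under the identification of $G$ with $\Delta$ this is the map $q\mapsto\sigma q$. It is a continuous automorphism, hence linear.

Let $V_k\in G$ correspond to the point $(u+e_k)/2$. These vectors are nonzero and are permuted like the classes. Their sum in $G$ is fixed by all permutations. It is therefore zero, since $u$ is the only point of $\Delta$ fixed by all permutations. The linear map $\theta(x)=\sum_kx^kV_k$ from $H$ to $G$ commutes with permutations and sends $Pe_1$ to $V_1\ne0$. The permutation action on $H$ is irreducible, so $\theta$ is injective. By dimension it is an isomorphism.

With this choice of $\theta$, both $\Psi$ and $\phi$ commute with permutations. The transposition of $i$ and $j$ fixes $\Psi(x)$ exactly when it fixes $x$. Hence $\Psi^i-\Psi^j$ vanishes exactly on $\{x^i=x^j\}$ and has one sign on $\{x^i>x^j\}$. This sign is the same for all pairs. Replacing $\theta$ by $-\theta$ if necessary gives (3). •

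Petridis and Kehagias measure prediction quality by the average of a decreasing function of the error. The next result shows that, among monotone shift-invariant indices, a symmetric scheme allows nothing else.

**Corollary 6** *Let $Q$ be strictly increasing in every entry and invariant under cyclic shifts. Some symmetric scheme selects by $Q$ if and only if there is a continuous, strictly increasing $f$ such that, for all score sequences $a,b$ of equal length,*

$$Q(a)>Q(b)\iff\sum_tf(a_t)>\sum_tf(b_t).$$

**Proof:** Given $f$, use (1) with log-likelihoods $f(g^k)$.

Conversely, a scheme that selects by $Q$ satisfies A1 and A2, so Theorem 5 applies. By symmetry, $\phi(\alpha,\beta,\dots,\beta)=\psi(\alpha,\beta)Pe_1$ for a continuous $\psi$ with $\psi(\alpha,\alpha)=0$. Give class 1 the scores $a$ and all other classes the scores $b$, and put $D=\sum_t\psi(a_t,b_t)$. After $N$ periods from $u$, the credit is $\Psi(ND\,Pe_1)$. By (3), $Q(a)>Q(b)$ implies $D>0$, and $Q(a)<Q(b)$ implies $D<0$.

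If $Q(a)=Q(b)$, then $D=0$. This is clear when $a=b$. Otherwise neither sequence is identically zero, by strict monotonicity. Lowering a positive entry of $a$ by an amount tending to zero gives $D\le0$, and doing the same to $b$ gives $D\ge0$.

Taking $a=(\alpha,\beta,\lambda)$ and $b=(\beta,\lambda,\alpha)$, we obtain

$$\psi(\alpha,\beta)+\psi(\beta,\lambda)+\psi(\lambda,\alpha)=0.$$

The choice $\lambda=\beta$ shows that $\psi$ is antisymmetric. The choice $\lambda=0$ then gives $\psi(\alpha,\beta)=f(\alpha)-f(\beta)$ with $f=\psi(\cdot,0)$. Sequences of length one show that $f$ is strictly increasing. •

## 5 Correct Classification

We now adopt the mean score criterion, and ask only that the decisions be right. A scheme *classifies a stationary ergodic score process correctly* if, from every initial credit and with probability one, it rejects every class $j$ with $E(g_t^j)<\max_kE(g_t^k)$. A periodic input is made stationary by giving it a uniformly random phase.

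**Theorem 7** *For a symmetric scheme the following are equivalent.*

*(a) It classifies every stationary ergodic process correctly.*

*(b) It classifies every periodic process correctly.*

*(c) It classifies correctly every process that is a function of a stationary, finite, irreducible, aperiodic Markov chain.*

*(d) It is Bayesian, with $\phi(g)=Pg$ and a rank preserving $\Psi$.*

**Remarks:** The credits are not assumed to converge, and no rate is required. Nevertheless, all correct symmetric schemes started at $u$ make the same decisions at every finite time. In particular, they have the same delay after a source switching. The passage below from vanishing sums over periodic orbits to a function of the state is in the spirit of (Livšic, 1972).

**Proof:** Under (d), $q_t=\Psi(x_0+P(g_1+\dots+g_t))$, so (a) follows from the ergodic theorem. Clearly (a) implies (b) and (c). Assume (b) or (c). Both cover constant inputs, so Lemma 1 applies. Also $F(u,0)=u$ by symmetry.

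We first show that $F_w(u)=u$ implies $PS(w)=0$. Let $w=g_1\cdots g_n$. Under (b), repeat $w$ periodically. Under (c), use a chain on $\{0,1,\dots,n\}$. State $0$ emits the letter $0$ and moves to $0$ or $1$ with equal probability. State $r\ge1$ emits $g_r$ and moves to $r+1$ modulo $n+1$. In both cases the mean score vector is a positive multiple of $S(w)$. With positive probability, the credits started at $u$ return to $u$ infinitely often, so that no class is rejected. Hence all mean scores are equal.

By Lemma 1 with a singleton $A$, every credit can be taken to $u$. Appending the same return word to $w$ and $w'$ gives

$$F_w(u)=F_{w'}(u)\ \Longrightarrow\ PS(w)=PS(w').\tag{11}$$

Let $B_n=\{x\in H:\max_k|x^k|<n/2\}$. For $x\in B_n$, let $\Psi_n(x)$ be the credit reached from $u$ by $n$ copies of the letter with entries $\frac12+x^k/n$. This map is continuous, and injective by (11). By invariance of domain it is an open map into $\Delta$.

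Fix $x\in B_n$. The words of length $n$ with $PS(w)=x$ form a convex set, so their images $F_w(u)$ form a connected set. By (11), that set meets the open set $\Psi_n(B_n)$ only at $\Psi_n(x)$. It therefore consists of this single point.

Prefixing zero letters changes neither $F_w(u)$ nor $S(w)$. So the maps $\Psi_n$ combine into one injective, continuous, open map $\Psi:H\to\Delta$, with $F_w(u)=\Psi(PS(w))$ for every word. In particular, the identity in (2) holds with $\phi=P$.

To see that $\Psi$ is onto, let $\Psi(x_m)\to q\in\Delta$, and choose $v$ with $F_v(q)=u$. Then $\Psi(x_m+PS(v))\to\Psi(0)$. Hence $x_m\to-PS(v)$ and $q=\Psi(-PS(v))$. The image of $\Psi$ is thus both open and closed in $\Delta$, so it equals $\Delta$.

Finally, $\Psi$ commutes with permutations. As in Theorem 5, $\Psi^i-\Psi^j$ has one sign on $\{x^i>x^j\}$. The constant input $e_i$ shows that this sign is positive. •

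We can now address implementation. The following statement allows arbitrary continuous preprocessing of the scores.

**Corollary 8** *(i) If a scheme satisfies A1–A3, the maps $q\mapsto F(q,g)$ cannot all be polynomials.*

*(ii) If a symmetric scheme satisfies A1 and A2, or the conditions of Theorem 7, these maps cannot all extend to entire functions. In particular, the update cannot be computed by a finite circuit of adders, multipliers, exponential neurons and Gaussian neurons.*

**Proof:** Let $T=F_{e_1}$.

(i) If all the maps are polynomials, then so are $T$ and $T^{-1}$, by Lemma 3. Regard them as maps of the affine hull of $\Delta$. By the chain rule, the Jacobian determinant of $T$ has a polynomial reciprocal, so it is constant. Since $T$ maps $\Delta$ bijectively onto itself, it preserves volume. The integral over $q\in\Delta$ of the credit of class 2 in $T^n(q)$ is then a positive constant. But by A1 and dominated convergence it tends to zero.

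(ii) Let $I$ be the segment of $\Delta$ on which classes $2,\dots,K$ have equal credit, parametrized by $q^1\in(0,1)$. Lemma 1 gives a word $v$, with letters constant on these classes, such that $F_v(T(u))=u$. By (2), $F_v=T^{-1}$. Both $T$ and $F_v$ map $I$ into itself.

On $I$ they would be given by entire functions $f$ and $h$ with $h(f(t))=t$, first on $(0,1)$ and hence on $\mathbb C$. An injective entire function is affine. Since $f$ maps $(0,1)$ onto itself, it has a fixed point there. By (2), $T$ is then the identity. This is impossible, because the constant input $e_1$ rejects class 2 from $u$. •

The conclusion of Theorem 7 about decisions persists when small differences in mean score may be ignored.

**Theorem 9** *Let $F$ be symmetric, with $F(q,0)=q$ for all $q$, and let $0\le\delta<1$. Suppose that every periodic input rejects, from every initial credit, each class whose mean score is more than $\delta$ below the best. If $w$ has length $t$ and class $j$ leads at $F_w(u)$, then*

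$$\max_kS^k(w)-S^j(w)\le\frac{\delta}{1-\delta}\,(2t+K-1).$$

**Proof:** Let $A$ be the set of leaders at $F_w(u)$. If $A$ does not contain all classes, apply $\mathbf 1_{A^c}$ until some other class first reaches or passes the credit of $A$. Replace the last letter by $s\mathbf 1_{A^c}$, choosing $s\in(0,1]$ so that the largest outside credit equals that of $A$. The set of leaders has now grown.

After at most $K-1$ such stages we reach $u$, by a word $v$ of some length $n$. We have $S^j(v)=0$, while a class $l$ that joined the leaders last has $S^l(v)\ge n-K+1$. Repetition of $wv$ from $u$ does not reject $j$, so

$$S^k(w)-S^j(w)\le S^k(wv)-S^j(wv)\le\delta(t+n)\qquad\text{for all }k.$$

Taking $k=l$ in the second inequality gives $n-K+1-t\le\delta(t+n)$. Hence $t+n\le(2t+K-1)/(1-\delta)$, and the result follows. •

Finally, we allow hidden neurons shared by all classes, such as an adaptive gain or a global inhibitory unit. The state is now $(q,z)\in\Delta\times Z$, and the update is continuous in $(q,z,g)$. Symmetry means that permuting $q$ and $g$ permutes the new credit and leaves the new $z$ unchanged. Write $S_t=g_1+\dots+g_t$.

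**Theorem 10** *Let the network be symmetric and let $Z$ be a compact metric space. Suppose that, from every state and along every input sequence, class $j$ is rejected whenever $\liminf_t(S_t^i-S_t^j)/t>0$ for some $i$. Then from any state the network can be driven arbitrarily close to a state $(u,z_*)$ from which, for all inputs and all $t,i,j$,*

$$q_t^i>q_t^j\iff S_t^i>S_t^j.$$

**Remarks:** Such a network contains an exact Bayesian classifier, much as a robust regulator contains a model of its disturbances (Francis & Wonham, 1976). The hypothesis concerns all sequences, and so is stronger than that of Theorem 7. Compactness is needed. Take $Z=(0,1]$, update $q$ by (1) with log-likelihoods $zg^k$, and let $z\mapsto z/(1+z)$. Summation by parts verifies the rejection hypothesis, but the word $e_1e_2$ violates the conclusion from every $(u,z)$.

**Proof:** The proof of Lemma 1 applies unchanged and ends at some state $(u,z')$. Moreover, the length of the return word can be bounded on compact sets of starting states. Indeed, (5) is an open condition on the starting state, so finitely many values of $n$ suffice. The states reached in that many steps lie in a compact set, to which the next stage is applied.

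Let $D(w)=S^1(w)-S^2(w)$. Let $h(z,w)$ be the credit of class 1 minus that of class 2 after $w$ is applied at $(u,z)$. Call $z$ *bad* if $h(z,\cdot)$ takes strictly opposite signs on two words of equal length with $D>0$. Let $Z_0$ be the closure of the nonempty set of $z$ for which $(u,z)$ is reachable from the given state.

Suppose every $z\in Z_0$ is bad. By compactness, finitely many pairs of words witness this. Interpolating within a pair, we find $N$ and $c>0$ such that each $z\in Z_0$ admits a word $w$ of length at most $N$ with $D(w)\ge c$ and $h(z,w)=0$. Follow it by a return word of bounded length, with letters constant on $\{1,2\}$, and repeat forever. Then $\liminf_t(S_t^1-S_t^2)/t>0$, although the credit equals $u$ infinitely often. This contradicts the hypothesis, so some $z\in Z_0$ is not bad.

For this $z$, suppose that $D(w)>0$ and $h(z,w)=0$. Take $0<\varepsilon<\min(1,D(w))$. The words $w(\varepsilon e_1)$ and $w(\varepsilon e_2)$ both have $D>0$, and by symmetry their values of $h$ are opposite. Both values are therefore zero. By induction, continuing with $\varepsilon e_1$ forever keeps classes 1 and 2 at equal credit. But this input must reject every class except 1, a contradiction.

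Thus, for each $n$, $h(z,\cdot)$ has one strict sign on the convex set of words of length $n$ with $D>0$. The constant input $e_1$ shows that the sign is positive for all $n$ from some $n_0$ on. Let $(u,z_*)$ be the state reached from $(u,z)$ by $n_0$ zero letters; by continuity $z_*\in Z_0$. Then $h(z_*,w)>0$ whenever $D(w)>0$. Symmetry gives the case $D<0$, continuity gives the case $D=0$, and symmetry extends the result to all pairs of classes. •

## 6 Examples

**1. ICRA with Dependent Scores.** The scheme (4) is symmetric. It satisfies A1, because a letter with $g^i\ge g^j$ multiplies $q^i/q^j$ by at least $1+\gamma(g^i-g^j)/2$. By Corollary 8 it must violate A2, and it must misclassify some source, whatever the gain.

The failure is easy to exhibit. Take $K=2$, let $r$ be the credit of class 1, and let $d$ be its score minus that of class 2. The update is

$$r\mapsto r+\gamma\,r(1-r)\,d,$$

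which is increasing in both $r$ and $d$. Starting at $r=1/2$, the inputs $d=a>0$ and then $d=-b$ end above $1/2$ exactly when

$$b<\frac{a}{1-\gamma^2a^2/4}.\tag{12}$$

For $0<a<1$, condition (12) holds for some $b$ with $a<b\le1$. If these two inputs alternate, class 2 has the better mean score, yet by monotonicity ICRA chooses class 1 at every step.

The failure survives small noise. Take $\gamma=0.99$, the value used by Petridis and Kehagias, with $a=0.5$ and $b=0.52$. The same conclusion holds if every $d$ is perturbed arbitrarily by at most $0.005$, since (12) holds for $a=0.495$, $b=0.525$.

ICRA is also not Bayesian. At equality in (12) the two-step map fixes $1/2$, so (2) would make it the identity. But it is a polynomial of degree four.

**2. Independent Scores.** Dependence is essential in Theorem 7 and Corollary 8.[^1] For $0<\gamma<1$, consider the symmetric polynomial scheme

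$$F^k(q,g)=q^k+\gamma\,(q^k)^2\,\xi^k,\qquad\xi^k=\sum_j(q^j)^2(g^k-g^j).$$

Squared weights of this kind arise in log-barrier methods; compare (Zimmert & Marinov, 2024).

Let the score vectors be independent and identically distributed. Let $M$ be the set of best classes, and let the mean scores of the others be lower by at least $\eta>0$. Write $\rho$ for the total credit of $M$. For $m\in M$, the conditional mean of $\xi^m$ is at least $\eta(1-\rho)^2/K$. So $\rho_t$ is a bounded submartingale with drift at least $\gamma\eta\rho^2(1-\rho)^2/K^2$, and it converges to $0$ or $1$.

On the event that the limit is $0$,

$$\frac1{q_t^m}-\frac1{q_{t-1}^m}=-\gamma\xi_t^m+o(1).$$

The strong law for bounded martingale differences would then make $1/q_t^m$ eventually negative. Hence $\rho_t\to1$ with probability one. For independent scores, adders and multipliers suffice.

[^1]: Even for independent scores, the convergence theorem for (4) in (Petridis & Kehagias, 1996) needs a restriction on the gain; none of our results uses it. In the notation of Example 1, take $\gamma=1/2$ and $d=\pm1$ with probabilities $0.6$ and $0.4$. Then $r_t\le r_{t-1}(1+\gamma d_t+\gamma r_{t-1})$ and $E\log(1+\gamma d)<0$. So from small $r_0$, the better class is eliminated with positive probability. Related failures are studied in (Lamberton, Pagès & Tarrès, 2004).

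**3. Approximate Normalization.** Exact normalization is also essential in Corollary 8. Supply $\exp(\pm g_t^k)$ as inputs, and replace the division in (1) by one Newton step for a reciprocal:

$$y^k=c_{t-1}^k\exp(g_t^k)\sum_jc_{t-1}^j\exp(-g_t^j),\qquad c_t^k=y^k\Big(2-\sum_jy^j\Big).\tag{13}$$

This uses one recurrent neuron per class, and only adders and multipliers. Start with $c_0=p_0$. Then $c_t=m_tp_t$, where $p_t$ is the posterior (1) with $\phi=P$, and

$$m_t=1-(1-m_{t-1}^2\kappa_t)^2,\qquad\kappa_t=\sum_jp_{t-1}^j\exp(g_t^j)\cdot\sum_jp_{t-1}^j\exp(-g_t^j).$$

The Cauchy–Schwarz and Kantorovich inequalities give $1\le\kappa_t\le\cosh^2(1/2)<1.28$. By induction, $0.9\le m_t\le1$ and

$$1-m_t\le0.56\,(1-m_{t-1})+0.28\,(\kappa_t-1).$$

So (13) has bounded signals and always makes the Bayesian decision. On a stationary ergodic source with a unique best class, $p_t$ tends to the corresponding vertex. Then $\kappa_t\to1$, so $m_t\to1$ and $c_t$ tends to the same vertex.

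## 7 Conclusions

We have studied continuous, time-invariant decision modules whose state is a normalized vector of positive credits. If such a module eliminates dominated predictors, breaks ties, and is symmetric or expedient at one state, then it computes a Bayesian posterior in other coordinates. Invertibility, order independence and the existence of a likelihood all follow from these long-run requirements. The designer remains free to choose the likelihood and the coordinates. In the symmetric case, starting from equal credits, only the likelihood affects the decisions.

The results also show where the aim of a division-free classifier can be met. Within the above class it cannot. It can be met for independent scores (Example 2), and for stationary ergodic scores if the credits are allowed to sum only approximately to one (Example 3). We have not determined whether A3 can be dropped from Theorem 5, nor what holds when each class has hidden neurons of its own.
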